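\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[utf8]{inputenc}\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round,authoryear]{natbib}
\usepackage{hyperref}\usepackage{cleveref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}\newtheorem{lemma}{Lemma}\newtheorem{proposition}{Proposition}
\theoremstyle{definition}\newtheorem{definition}{Definition}
\theoremstyle{remark}\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}\newcommand{\E}{\mathbb{E}}\newcommand{\Prob}{\mathbb{P}}
\newcommand{\diag}{\operatorname{diag}}\newcommand{\dg}{\operatorname{dg}}
\newcommand{\supp}{\operatorname{supp}}\newcommand{\Cov}{\operatorname{Cov}}

\title{Latent Potential Games:\\ Likelihood-Ratio Moments, Taxes, and Identification\\ Through Arbitrary Lossless Sensors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}\maketitle

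\begin{abstract}
The equilibrium of a game is often observed only through an unknown sensor. We ask whether the game can be
identified without recovering the players' actions. It can, because feedback correlates the likelihood ratios of
interventions on different players. For linear best responses with independent shocks, the mixed moments of these
ratios are reciprocals of principal minors of a normalized resolvent. They depend neither on the shock densities
nor on the sensor, which may be any Borel injection.

The moments give an exact test for potential structure. Taxing each player once, at a known relative rate,
identifies every connected, strictly concave quadratic potential game up to units, and no player can be skipped.
When the rates are unknown, an explicit spectrahedron parametrizes all compatible games. The true game is its
unique sparsest member for all weights on leafless networks of girth at least seven, and for generic weights on
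typical random networks of density below one half. For nonlinear potential games, a different design with $d+1$
environments identifies the network of $d$ players without a faithfulness assumption.
\end{abstract}

\section{Introduction}\label{sec:intro}
\paragraph{Motivation and setting.}
\citet{DN} study an equilibrium $V=BV+U$ at two layers. When $V$ is observed, they show that a weighted potential
imposes testable restrictions on an identified $B$, and they attribute its help with identification to codimension
alone (their Theorem~14). When only $X=h(V)$ is observed, they recover $B$ if $h$ is linear and aligned response
maps are available, for instance from calibrated probes (Theorem~16). For nonlinear $h$ their positive result
identifies source blocks and leaves $B$ undetermined (Theorem~18). The potential plays no part in these latent
results.

We ask a question that joins the layers. \emph{If neither the sensor nor the shock laws are known, can one tell
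that the hidden system is a potential game, and which game it is?} We allow the experimenter to fix a player's
action or merely to tax it.

\paragraph{Feedback as a normalizing constant.}
Let $L_j$ be the likelihood ratio of the environment that targets player $j$ against the baseline. In an acyclic
model, $L_jL_k$ is the likelihood ratio of the double intervention, so its baseline mean is one. With linear
feedback, $L_jL_k$ is still proportional to that ratio, but the constant changes. For two players with
best-response slopes $a$ and $b$, each intervened on perfectly,
\[
 \E_0[L_1L_2]=\frac1{1-ab}.
\]
The left side is a function of the observed laws, and the right side involves only the game. The higher mixed
moments give all the principal minors of a normalized resolvent. Principal minors cannot distinguish a matrix from
its transpose, and a potential removes exactly this ambiguity.

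\paragraph{Contributions and scope.}
The results concern population laws in the class of \Cref{sec:model}.
\begin{enumerate}[leftmargin=1.6em,itemsep=2pt,topsep=2pt]
\item We compute the mixed moments. They identify the equilibrium components and decide whether these are
potential games, even when the intervention strengths are unknown (\Cref{thm:moment,thm:test}).
\item Under perfect interventions they identify the spectrum of $B$. They determine a strongly connected $B$ up to
units if and only if it has a signed potential (\Cref{thm:pin}).
\item Under taxes we find the complete data fibre of a connected potential game. It contains exactly one game for
each vector of tax rates. With known rates, $d$ targets suffice and $d-1$ never do (\Cref{thm:tax,prop:all}).
\item With unknown rates and an unknown network, sparsity identifies both, under a girth or an expansion condition
(\Cref{thm:sparse}).
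\item For nonlinear potential games the likelihood ratios are nonnegatively correlated, and $d+1$ environments
identify the network (\Cref{thm:nonlinear}).
\end{enumerate}

\paragraph{Roadmap.}
\Cref{sec:related} discusses earlier work and \Cref{sec:model} defines the model. \Cref{sec:moments,sec:id} state
the results, \Cref{sec:algo} gives the reconstruction, and \Cref{sec:limits} lists limitations. The proofs are in
Appendix~\ref{app:proofs}.

\section{Related work}\label{sec:related}
\textbf{Interventional representation learning.} For acyclic latent graphs, one perfect intervention per node
identifies linear models under linear mixing \citep{Squires} and linear Gaussian models under differentiable
mixing \citep{Buchholz}. Nonlinear mechanisms have been treated with further environments and smoothness
assumptions \citep{vK,Varici,Ng}. Under general soft interventions the parameters are not identified even for
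linear mixing \citep{Leyes}. These works aim to recover the latent state. We recover only the game, which lets us
allow feedback and drop smoothness and Gaussianity. \citet{Jiang} also learn latent structure without the state,
for acyclic measurement models with graphical restrictions on the observations.

\textbf{Cyclic models and network games.} \citet{Hyttinen} recover $B$ from total effects among observed
variables. Recent work treats observed stationary diffusions \citep{Saleh}, actively probed network games with
observed actions \citep{Xin}, and equivalence of linear non-Gaussian cyclic models with latent variables
\citep{Dai}. Weighted potentials are due to \citet{MS}. The closest work is \citet{DN}, whose latent model and
symmetrizability formulation we use.

\textbf{Products of density ratios.} \citet{Xu} use the acyclic product rule, and the invariance of ratios under
the sensor, to test interactions from double perturbations. \citet{Varici} extrapolate to combined interventions
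without learning a representation. \citet{Bravo} obtain product formulas up to normalization in factor models that
permit feedback. To our knowledge, the normalizing constants have not been used to identify feedback.

\textbf{Matrix tools.} That principal minors determine an irreducible symmetric matrix up to diagonal similarity
goes back to \citet{ES}. We include a short proof using the resolvent device of \citet{HL}. The nonsymmetric case
is treated by \citet{Loewy} and \citet{Chatterjee}. The spectrahedron in \Cref{thm:tax} is the feasible set of the
Frisch scheme \citep{Ning}. Recovering a Gaussian graphical model whose covariance has an unknown diagonal is
studied by \citet{Katiyar} and \citet{Zahin}. Our proof of \Cref{thm:sparse} adapts the sparsest-vector and
expansion arguments of \citet{Spielman} and \citet{Anandkumar}.

\section{The latent game and its interventions (the object)}\label{sec:model}
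Write $M_J$ for a principal submatrix, with $\det M_\varnothing=1$, and $\dg(M)$ for the diagonal part of $M$. The
graph of $M$ has an edge $k\to j$ when $j\ne k$ and $M_{jk}\ne0$. Its \emph{components} are its strongly connected
components, and $M$ is \emph{connected} if it has only one. A \emph{P-matrix} has all principal minors positive.

\begin{definition}[Regular latent equilibrium]\label{def:model}
A model on $d\ge2$ nodes has the following parts.
\begin{itemize}[leftmargin=1.3em,itemsep=1pt,topsep=2pt]
\item \textbf{Equilibrium.} $V=BV+U$, where $B$ has zero diagonal and $C:=I-B$ is a P-matrix. The shocks $U_j$ are
independent, with a.e.\ positive densities $p_j$. Put $P:=C^{-1}$.
\item \textbf{Interventions.} For each $j$ in a target set $T\subseteq[d]$, one environment replaces the equation
$(CV)_j=U_j$ by
\begin{equation}\label{eq:edit}
 V_j+\kappa_j(CV)_j=W_j,\qquad \kappa_j\ge0 .
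\end{equation}
Here $W_j$ has an arbitrary density $q_j$ and is independent of $(U_k)_{k\ne j}$. Put $K:=\diag(\kappa)$, with
$\kappa_j:=0$ for $j\notin T$.
\item \textbf{Sensor.} The conditional law of $X$ given $V$ is the same in every environment. It is
\emph{lossless}: $V=\chi(X)$ a.s.\ for some measurable $\chi$. This includes $X=h(V)$ for every Borel injection
$h:\R^d\to\R^p$.
\end{itemize}
The data are the baseline law $\Prob_0$ and the interventional laws $\Prob_j$, $j\in T$, of $X$.
\end{definition}

The baseline equations are the best responses for the payoffs $v_j\{(Bv)_j+U_j\}-\tfrac12v_j^2$. A \emph{tax}
$\tfrac12\tau_jv_j^2$ gives \eqref{eq:edit} with $\kappa_j=1/\tau_j$ and $W_j=\kappa_jU_j$. Thus the rate $\tau_j$
is measured relative to the player's own curvature. The case $\kappa_j=0$ \emph{pins} the action to a fresh source;
it is the perfect, or mechanism, intervention of \citet{DN}. The matrix of \emph{total effects} is
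$R:=P\dg(P)^{-1}$, so that $R_{jk}$ is the response of $V_j$ to a pinned $V_k$.

\begin{definition}[Potentials]
$B$ has a \emph{signed potential} if $DB$ is symmetric for some invertible diagonal $D$. It is a \emph{potential
game} if $D$ can be chosen positive.
\end{definition}

In both cases, players with $D_{jj}>0$ maximize $v^\top DU-\tfrac12v^\top DCv$ and the others minimize it. For a
potential game, the P-matrix condition says exactly that this function is strictly concave. Signed potentials also
cover strictly concave--convex saddle problems. The Cournot and grid markets of \citet{DN} are potential games, and
their linearized behavior--disease loop has a signed potential. The graph of such a $B$ is undirected, and we call
it the \emph{network}.

\begin{definition}[Compatibility and recovery equivalence]
Targeted nodes are labelled by their environments, so we need only know that the targets are distinct. A pair
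$(B',\kappa')$ is \emph{compatible} if it reproduces the data in some model of \Cref{def:model}, with any densities
and any sensor. Alternatives have $d$ nodes unless stated otherwise, and they need not have a potential. Write
$M'\simeq M$ if $M'=\Lambda M\Lambda^{-1}$ for an invertible diagonal $\Lambda$.
\end{definition}

A change of units $V\mapsto\Lambda V$ leaves $\kappa$ unchanged and can be absorbed by the sensor and the densities.
Hence $B$ can be identified at most up to $\simeq$.

\section{Feedback in the likelihood ratios}\label{sec:moments}
For $J\subseteq T$ and distinct $j,k\in T$, define
\[
 L_j:=\frac{d\Prob_j}{d\Prob_0},\qquad \mu_J:=\E_0\prod_{j\in J}L_j,\qquad g_{jk}:=1-\frac1{\mu_{\{j,k\}}}.
\]
These quantities use only the baseline and the single-target environments.

\begin{theorem}[Moment identity]\label{thm:moment}
Put $A:=(P+K)\dg(P+K)^{-1}$. In every model of \Cref{def:model} the ratios $L_j$ exist, and
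\begin{equation}\label{eq:moment}
 \mu_J=\frac1{\det A_J}\quad(J\subseteq T),\qquad
 g_{jk}=\frac{P_{jk}P_{kj}}{(P_{jj}+\kappa_j)(P_{kk}+\kappa_k)}.
\end{equation}
If $T=[d]$, the moments determine the components of $B$, whether or not $\kappa$ is known. In particular, $B$ is
acyclic if and only if every $\mu_J$ equals one.
\end{theorem}

\noindent For pinned players, $g_{jk}=R_{jk}R_{kj}$ is the round-trip gain between them, and
$\Cov_0(L_j,L_k)=g_{jk}/(1-g_{jk})$ has the sign of that gain. In a linear Cournot market with $d$ firms,
$C=\tfrac12(I+\mathbf1\mathbf1^\top)$ and $R_{jk}=-1/d$. Pinning two firms, one at a time, therefore gives
$\Cov_0(L_1,L_2)=1/(d^2-1)$, which reveals the number of firms through any lossless sensor.

\begin{theorem}[The game layer is testable through the sensor]\label{thm:test}
Let $T=[d]$, with $\kappa$ unknown. The restriction of $B$ to every component is a potential game if and only if
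there is a positive definite correlation matrix $S$ with
\[
 \det S_J=1/\mu_J\qquad\text{for all }J\subseteq[d].
\]
If $B$ is a connected potential game, then $S$ is connected, $A\simeq S$, and $S$ is unique up to conjugation by a
diagonal sign matrix.
\end{theorem}

\noindent At orders two and three, the test requires $g_{jk}\ge0$ and
\[
 \bigl(\mu_{\{j,k,l\}}^{-1}-1+g_{jk}+g_{kl}+g_{jl}\bigr)^2=4\,g_{jk}g_{kl}g_{jl}.
\]
This is the Kolmogorov cycle condition for $A$, written in terms of the observed laws. It can be checked even when
$B$ is not identified.

\section{Identifiability of the latent game}\label{sec:id}
\subsection{Pinned players: the role of the potential}
\begin{theorem}[Identification under perfect interventions]\label{thm:pin}
Suppose it is known that $\kappa=0$.
\begin{enumerate}[label=\textup{\textbf{(\alph*)}},leftmargin=2em,itemsep=1pt,topsep=2pt]
\item \textbf{Spectrum.} If $T=[d]$, then for all $J\subseteq[d]$,
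\[
 \det C_J=\frac{\mu_{[d]}}{\mu_{J^c}}\prod_{j\in J}\frac{\mu_{[d]\setminus j}}{\mu_{[d]}}.
\]
Hence the eigenvalues of $B$, and of each of its principal submatrices, are identified.
\item \textbf{The game.} If $T=[d]$ and $B$ is connected, the moments determine $B$ up to $\simeq$ if and only if
$B$ has a signed potential.
\item \textbf{Untargeted players.} Let $T$ be arbitrary. If $B$ has a signed potential and $R_T$ is connected, then
$R_T$ is identified up to $\simeq$ among models with any number of nodes.
\end{enumerate}
\end{theorem}

\noindent Part (a) decides whether the hidden best-response iteration converges, with no potential assumed. Parts
(b) and (c) have no exceptional coefficients, shock laws or intervention laws.

\begin{remark}[Without a potential]\label{rem:ring}
Suppose $B$ is connected and there is no $J$ with $2\le|J|\le d-2$ for which $B_{J,J^c}$ and $B_{J^c,J}$ both have
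rank one. Such a matrix is determined by its principal minors up to $\simeq$ and transposition \citep{HL,Loewy}, so
(a) leaves at most $B$ and $B^\top$.

The complete laws can leave both. Take the ring $V_j=bV_{j-1}+U_j$ with $d\ge3$, $0<|b|<1$, $U_j\sim N(0,1)$ and
$W_j\sim N(0,(1-b^2)^{-1})$. Its baseline quadratic form $\sum_j(v_j-bv_{j-1})^2$ equals that of the reversed ring.
Pinning $j$ subtracts $b^2v_j^2+b^2v_{j-1}^2-2bv_jv_{j-1}$ from this form, and so does pinning $j-1$ in the reversed
ring. After a shift of labels, $B^\top\not\simeq B$ is compatible.
\end{remark}

\subsection{Taxed players: the complete fibre and the number of targets}
Under a tax, a weak observed coupling can reflect a weak interaction or a weak tax. The next theorem describes this
trade-off exactly. For the matrix $S$ of \Cref{thm:test}, put
\begin{gather*}
 \mathcal F:=\{\xi\in[0,\infty)^d:\ S-\diag(\xi)\succ0\},\qquad G(\xi):=(S-\diag(\xi))^{-1},\\
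 B(\xi):=I-\dg(G(\xi))^{-1}G(\xi),\qquad \kappa_j(\xi):=\xi_j\,G(\xi)_{jj}.
\end{gather*}

\begin{theorem}[The fibre is a spectrahedron]\label{thm:tax}
Let $B$ be a connected potential game and $T=[d]$.
\begin{enumerate}[label=\textup{\textbf{(\alph*)}},leftmargin=2em,itemsep=1pt,topsep=2pt]
\item \textbf{Unknown rates.} A pair $(B',\kappa')$ is compatible if and only if $B'\simeq B(\xi)$ and
$\kappa'=\kappa(\xi)$ for some $\xi\in\mathcal F$. Each $B(\xi)$ is a connected potential game, with round-trip gains
$g_{jk}/\{(1-\xi_j)(1-\xi_k)\}$.
\item \textbf{Known rates.} The map $\xi\mapsto\kappa(\xi)$ is a bijection from $\mathcal F$ onto $[0,\infty)^d$. If
$\kappa$ is known, then $B\simeq B(\xi^\star)$, where $\xi^\star$ is the unique maximizer of
\begin{equation}\label{eq:centre}
 \log\det(S-\diag(\xi))+\sum_{j:\kappa_j>0}\kappa_j\log\xi_j
\end{equation}
over the points of $\mathcal F$ with the same support as $\kappa$.
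\end{enumerate}
\end{theorem}

\noindent Part (a) concerns the complete laws, so the moments exhaust what these laws say about $(B,\kappa)$. With
unknown rates, the data identify which total effects vanish, and $g_{jk}$ is the sharp lower bound on the
round-trip gain. By (b), the data place no restriction on the rates.

\begin{proposition}[Every player must be targeted]\label{prop:all}
Let $B$ be a connected potential game and $T\ne[d]$. Then a continuum of pairwise inequivalent connected potential
games is compatible with the data and with the true $(\kappa_j)_{j\in T}$. If the true sensor is linear, their
sensors can be taken linear.
\end{proposition}

\noindent \citet{DN} need only $d-1$ targets when the remaining node is a parent of all the others. The proposition
applies to complete networks too, so that saving depends on their aligned response maps.

\begin{remark}[Concavity is needed under taxes]\label{rem:saddle}
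\Cref{thm:tax}(b) does not extend to signed potentials. With $\kappa=(1,1)$, the saddle games
$B=\bigl(\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\bigr)$ and $2B$ are compatible with the same data. This is
\Cref{lem:gauge} in the appendix with $E=-I/4$.
\end{remark}

\subsection{Unknown rates: sparse games calibrate their own taxes}
An experimenter may not know a player's curvature, and hence the relative rate. One remedy is a second environment
that doubles the tax on $j$. If this changes a nonzero $g_{jk}$ to $\tilde g_{jk}$, then \eqref{eq:moment} gives
$\xi_j=\kappa_j/(P_{jj}+\kappa_j)=2(1-g_{jk}/\tilde g_{jk})$. For many networks, sparsity makes the second
environment unnecessary. Write $\partial Q$ for the set of nodes outside $Q$ that have a neighbor in $Q$.

\begin{theorem}[The true game is the unique sparsest one]\label{thm:sparse}
Let $B$ be a connected potential game whose network has minimum degree at least two, and let $T=[d]$. Assume one of
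the following.
\begin{enumerate}[label=\textup{\textbf{(\alph*)}},leftmargin=2em,itemsep=1pt,topsep=2pt]
\item \textbf{Girth, all weights.} The network has no cycle of length less than seven.
\item \textbf{Expansion, generic weights.} Whenever $i\in Q$ and $2\le|Q|\le\deg(i)+1$, we have
$|\partial Q|>\deg(i)$. The edge weights of the symmetric matrix $DC$ avoid a Lebesgue-null set that depends only on
the network.
\end{enumerate}
Then every compatible $(B',\kappa')$ either has $B'\simeq B$ and $\kappa'=\kappa$, or has strictly more edges than
$B$. For fixed $p\in(0,\tfrac12)$, the Erd\H{o}s--R\'enyi graph with edge probability $p$ meets the graph conditions
of case \textup{(b)} with probability tending to one as $d\to\infty$.
\end{theorem}

\noindent Here the sensor, the shock laws, the tax rates and the network are all unknown. Some graph condition is
necessary. If the neighbors of $j$ are pairwise adjacent, as for a leaf, then changing $\xi_j$ adds a multiple of
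$Ge_je_j^\top G$ to $G$ and creates no edge.

\subsection{Nonlinear potential games}
Now let the potential be $v^\top U-\Phi(v)$, where $\Phi$ is $C^2$ and $\nabla^2\Phi\succeq cI$ for some $c>0$. The
equilibrium solves $\nabla\Phi(V)=U$. Use \Cref{def:model} with $\nabla\Phi(V)$ in place of $CV$, and let each $q_j$
be a.e.\ positive. The network joins $j$ and $k$ when $\partial_j\partial_k\Phi\not\equiv0$.

\begin{theorem}[Positivity and network recovery]\label{thm:nonlinear}
\leavevmode
\begin{enumerate}[label=\textup{\textbf{(\alph*)}},leftmargin=2em,itemsep=1pt,topsep=2pt]
\item For every $\kappa$ and $J\subseteq T$ we have $\mu_J\in[1,\infty]$. If $T=[d]$, the graph that joins $j$ and
$k$ when $\mu_{\{j,k\}}>1$ has the same components as the network.
\item Let $\mathbb Q_0$ be the law of $X$ when all players are pinned to independent $W_k$. Let $\mathbb Q_j$ be its
law when all except $j$ are pinned. For $j\ne k$,
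\[
 \int\frac{d\mathbb Q_j}{d\mathbb Q_0}\,\frac{d\mathbb Q_k}{d\mathbb Q_0}\,d\mathbb Q_0\ \ge\ 1,
\]
with equality if and only if $j$ and $k$ are not adjacent.
\end{enumerate}
\end{theorem}

\noindent Thus a single negative covariance refutes every game in this class. No faithfulness assumption is needed
in (b), because the potential makes each local loop gain a square, and squares cannot cancel across states.

\section{Algorithms}\label{sec:algo}
For a connected linear potential game, the population reconstruction has three steps.

\textbf{Moments.} Each $L_j$ is the odds of the Bayes classifier between $\Prob_j$ and $\Prob_0$ under equal priors.
For bounded approximations $\hat L_j$ and $\hat L_k$, expanding the product shows that
\[
 \E_j\hat L_k+\E_k\hat L_j-\E_0[\hat L_j\hat L_k]=\mu_{\{j,k\}}-\E_0[(\hat L_j-L_j)(\hat L_k-L_k)].
\]
The left side therefore approximates the pair moment with an error of second order.

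\textbf{The correlation matrix.} If $B\ge0$ entrywise, then $P\ge0$ and $S_{jk}=\sqrt{g_{jk}}$, so pair moments
suffice. For arbitrary signs, if every $g_{1j}$ is positive, take
\[
 S_{1j}=\sqrt{g_{1j}},\qquad
 S_{jk}=\frac{\mu_{\{1,j,k\}}^{-1}-1+g_{1j}+g_{1k}+g_{jk}}{2S_{1j}S_{1k}}.
\]
In the remaining cases, the algorithm of \citet{Rising} reconstructs a symmetric matrix from its principal minors.

\textbf{The game.} Given $\kappa$, solve the concave program \eqref{eq:centre} and return $B(\xi^\star)$. For pinned
players $\xi^\star=0$, and this step is one matrix inversion.

\section{Limitations and open questions}\label{sec:limits}
\begin{enumerate}[leftmargin=1.6em,itemsep=3pt,topsep=2pt]
\item \textbf{The state is not identified.} If all densities are even, replacing $v$ by $-v$ on any symmetric Borel
set preserves every law of a linear model. No result in this sensor class can therefore recover the actions in
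general.
\item \textbf{Model class.} We require a lossless sensor and independent shocks with positive densities.
Alternatives must also satisfy the P-matrix condition, without which the calculation gives only absolute values of
minors. This condition neither implies nor follows from $\rho(B)<1$, although every potential game with $\rho(B)<1$
satisfies it.
\item \textbf{Estimation.} Likelihood ratios can have heavy tails, and estimating them requires further
assumptions. We give no sample-complexity bound and report no experiments.
\item \textbf{Open questions.} The necessity in \Cref{thm:pin}(b) concerns the moments; the fibre of the complete
laws for a general $B$ without a potential is not determined here. We do not give an efficient search for the
sparsest point of $\mathcal F$. We also do not know whether single-target environments suffice in
\Cref{thm:nonlinear}(b).
\end{enumerate}

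\appendix
\section{Proofs}\label{app:proofs}
We use Jacobi's identity $\det(M^{-1})_J=\det M_{J^c}/\det M$ and three elementary facts.
\begin{itemize}[leftmargin=1.3em,itemsep=1pt,topsep=2pt]
\item P-matrices are closed under inversion, multiplication by positive diagonal matrices, and addition of
nonnegative diagonal matrices. A symmetric P-matrix is positive definite.
\item Call $M$ \emph{symmetrizable} if $DM$ is symmetric for an invertible diagonal $D$, or equivalently if
$M^\top\simeq M$. This property is preserved by $\simeq$, inversion, passage to a principal submatrix, addition of a
diagonal matrix, and multiplication on either side by a positive diagonal matrix. The same holds for
\emph{positive} symmetrizability, where $D\succ0$.
\item A matrix and its inverse have the same invariant coordinate subspaces. Hence $B$, $C$, $P$ and $A$ have the
same components. For a component $N$, block triangularity gives $C_N=(P_N)^{-1}$.
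\end{itemize}

\begin{lemma}[Product formula]\label{lem:product}
Let $F(v)=Cv$ or $F(v)=\nabla\Phi(v)$, and put $M(v):=DF(v)^{-1}+K$. For $J\subseteq T$, let $f_J$ be the density of
$V$ when all the equations in $J$ are replaced, using independent $W_j$. Then the ratios $L_j$ exist and
\[
 \mu_J=\int\frac{\prod_{j\in J}M(v)_{jj}}{\det M(v)_J}\,f_J(v)\,dv .
\]
\end{lemma}
\begin{proof}
Let $F^J$ have coordinates $v_j+\kappa_jF_j(v)$ for $j\in J$ and $F_j(v)$ otherwise. Row $j$ of $DF^J(DF)^{-1}$ is
row $j$ of $M$ if $j\in J$, and is $e_j^\top$ otherwise. Since $M$ is a P-matrix,
\[
 \det DF^J=\det DF\,\det M_J>0 .
\]
In the linear case $F^J$ is therefore bijective. In the nonlinear case, the equation $F^J(v)=w$ fixes the pinned
coordinates and is the first-order condition of a strongly convex function of the others, so it has exactly one
solution. In both cases $F^J$ is a $C^1$ diffeomorphism, and
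\begin{equation}\label{eq:density}
 f_J=\det DF\,\det M_J\prod_{j\in J}q_j(v_j+\kappa_jF_j)\prod_{k\notin J}p_k(F_k).
\end{equation}
In particular $f_\varnothing>0$ a.e., and
$\ell_j:=f_{\{j\}}/f_\varnothing=M_{jj}\,q_j(v_j+\kappa_jF_j)/p_j(F_j)$. Multiplying gives
\[
 f_\varnothing\prod_{j\in J}\ell_j=\frac{\prod_{j\in J}M_{jj}}{\det M_J}\,f_J .
\]
For every event $\mathcal A$, the sensor assumptions give
\[
 \E_0\bigl[\mathbf1_{\mathcal A}(X)\,\ell_j(\chi(X))\bigr]
 =\int\Prob(X\in\mathcal A\mid V=v)\,f_{\{j\}}(v)\,dv=\Prob_j(\mathcal A).
\]
Thus $L_j(X)=\ell_j(V)$ a.s., and integrating the preceding identity proves the formula.
\end{proof}

\begin{lemma}[Principal minors; cf.\ \citealp{ES,HL}]\label{lem:minors}
Real matrices $M$ and $M'$ with the same principal minors have the same components. If $M$ is also connected and
symmetrizable, then $M'\simeq M$.
\end{lemma}
\begin{proof}
Put $Z=\diag(1/t_1,\dots,1/t_n)$, $Y=(Z-M)^{-1}$ and $Y'=(Z-M')^{-1}$. The principal minors of $Z-M$ depend only on
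$Z$ and those of $M$. By Jacobi's identity, $Y$ and $Y'$ have the same principal minors. In particular
$Y'_{jj}=Y_{jj}$ and $Y'_{jk}Y'_{kj}=Y_{jk}Y_{kj}$.

For small $t$ we have $Y=\sum_{r\ge0}Z^{-1}(MZ^{-1})^r$. Thus $Y_{jk}$ is a sum over walks from $k$ to $j$, each
carrying the product of the variables at the nodes it visits. If a walk exists, the terms of least degree come from
shortest paths. A shortest path is determined by its node set, because its nodes have distinct distances from $k$.
These terms therefore do not cancel. So $j$ and $k$ lie in one component exactly when $Y_{jk}Y_{kj}\not\equiv0$,
which proves the first claim.

For the second, fix a real $t$ at which $Y$ exists and has no zero entry. Since $Y^\top\simeq Y$, the two
orientations of a triangle have the same product $y=Y_{1j}Y_{jk}Y_{k1}$. By the minors of orders at most three, the
two corresponding products for $Y'$ have sum $2y$ and product $y^2$. Both therefore equal $y$. Put
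$\lambda_j=Y'_{j1}/Y_{j1}\ne0$. Then $Y'_{1j}=Y_{1j}/\lambda_j$, and the triangle identity gives
$Y'_{jk}=\lambda_jY_{jk}/\lambda_k$. Hence $Y'=\Lambda Y\Lambda^{-1}$, and $M'=\Lambda M\Lambda^{-1}$.
\end{proof}

\begin{lemma}[Diagonal gauge]\label{lem:gauge}
Let $E$ be diagonal, with $P+E$ a P-matrix and $E_{jj}\le\kappa_j$ for $j\in T$. Put
\[
 \Gamma=\dg\bigl((P+E)^{-1}\bigr),\qquad P'=(P+E)\Gamma,\qquad
 \kappa'_j=(\kappa_j-E_{jj})\Gamma_{jj}\quad(j\in T).
\]
Then $(I-P'^{-1},\kappa')$ is compatible. Its sensor differs from the true one by an invertible linear map of the
state.
\end{lemma}
\begin{proof}
The matrix $C'=P'^{-1}$ is a P-matrix with unit diagonal. In every environment put $V'=(P+E)CV=V+ECV$. Then
\[
 C'V'=\Gamma^{-1}CV,\qquad V'_j+\kappa'_j(C'V')_j=V_j+\kappa_j(CV)_j\quad(j\in T).
\]
So $V'$ solves the primed equations with shocks $\Gamma^{-1}U$ and the same $W_j$. The new sensor maps $V'$ back to
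$V$ and then applies the true sensor.
\end{proof}

\paragraph{\Cref{thm:moment} (moment identity).}
In \Cref{lem:product}, $M=P+K$ is constant and $f_J$ integrates to one. This gives \eqref{eq:moment}. For $T=[d]$,
the moments give all principal minors of $A$, and hence its components by \Cref{lem:minors}. If every moment is one,
$A$ has the same components as the identity, so $B$ is acyclic. Conversely, if $B$ is acyclic, then $A$ is triangular
with unit diagonal after reordering the nodes. \qed

\paragraph{\Cref{thm:test} (test).}
Suppose $B_N$ is a potential game for every component $N$. Then $A_N$ is a positively symmetrizable P-matrix with
unit diagonal. If $D\succ0$ symmetrizes it, then $S_N:=D^{1/2}A_ND^{-1/2}$ is a positive definite correlation matrix.
Since $A$ is block triangular, it has the same principal minors as $S=\bigoplus_NS_N$.

Conversely, suppose $S$ exists. By \Cref{lem:minors}, $S$ and $A$ have the same components, and $A_N\simeq S_N$ on
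each. Thus $A_N$ is positively symmetrizable. So are $P_N=A_N\dg(P+K)_N-K_N$ and $B_N=I-(P_N)^{-1}$.

Finally, let $S$ be connected. Any other solution has the form $S'=\Lambda S\Lambda^{-1}$. Its symmetry forces
$\lambda_j^2=\lambda_k^2$ along every edge, so $\Lambda$ is a multiple of a sign matrix. \qed

\paragraph{\Cref{thm:pin} (pinned players).}
Here $A=R$ and $R^{-1}=\dg(P)C$.

\emph{(a)} Jacobi's identity gives
\[
 \det C_J\prod_{j\in J}P_{jj}=\det(R^{-1})_J=\mu_{[d]}/\mu_{J^c}.
\]
The case $J=\{j\}$ gives $P_{jj}=\mu_{[d]}/\mu_{[d]\setminus j}$, and substitution gives the formula. The principal
minors of $C$ determine the characteristic polynomial of every $B_J$.

\emph{(c)} The matrix $R_T$ is symmetrizable. By \eqref{eq:moment}, every alternative has a matrix $R'_T$ with the
same principal minors, whatever its number of nodes. \Cref{lem:minors} gives $R'_T\simeq R_T$.

\emph{(b)} If $B$ has a signed potential, the argument for (c) determines $R$ up to $\simeq$ from the moments. It
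therefore determines $C=\dg(R^{-1})^{-1}R^{-1}$ up to $\simeq$. Conversely,
$\mu_J=\prod_{j\in J}P_{jj}/\det P_J$ is unchanged when $B$ is replaced by $B^\top$, which is also admissible. If the
moments determine $B$, then $B^\top\simeq B$, so $B$ has a signed potential. \qed

\paragraph{\Cref{thm:tax} (fibre).}
\emph{(a) Necessity.} Let $(B',\kappa')$ be compatible. Its matrix $A'$ has the principal minors of $S$, so
$A'\simeq S$ by \Cref{lem:minors}. Change units so that $A'=S$. Put $\Gamma'=\dg(P'+K')$ and
$\xi_j=\kappa'_j/\Gamma'_{jj}\ge0$. Then
\[
 P'=S\Gamma'-K'=(S-\diag(\xi))\Gamma'.
\]
Hence $S-\diag(\xi)$ is a symmetric P-matrix, and $\xi\in\mathcal F$. The matrix $C'=\Gamma'^{-1}G(\xi)$ has unit
diagonal, so $\Gamma'=\dg(G(\xi))$. This gives $B'=B(\xi)$ and $\kappa'=\kappa(\xi)$.

\emph{Sufficiency.} By necessity, the truth in suitable units is $(B(\xi^0),\kappa(\xi^0))$ for some
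$\xi^0\in\mathcal F$. Write $\Gamma^0=\dg(G(\xi^0))$. Given $\xi\in\mathcal F$, take $E=\diag(\xi^0-\xi)\Gamma^0$.
Then $P+E=(S-\diag(\xi))\Gamma^0$ is a P-matrix, and $K-E=\diag(\xi)\Gamma^0$ is nonnegative. \Cref{lem:gauge}
applies with $\Gamma=(\Gamma^0)^{-1}\dg(G(\xi))$ and returns $(B(\xi),\kappa(\xi))$.

The matrix $G(\xi)$ is connected and positive definite, so $B(\xi)$ is a connected potential game. Its resolvent is
$(S-\diag(\xi))\dg(G(\xi))$. Since $S_{jk}^2=g_{jk}$, its round-trip gains are as stated.

\emph{(b)} Fix $\kappa\ge0$. Since $G(\xi)_{jj}>0$, any solution of $\kappa(\xi)=\kappa$ has the same support $J$ as
$\kappa$. If $J$ is empty, the only solution is $\xi=0$. Otherwise, the points of $\mathcal F$ with support $J$ form a
nonempty open convex subset of $(0,1)^J$. On this set \eqref{eq:centre} is strictly concave. Each of its terms is
bounded above, and at least one tends to $-\infty$ at each boundary point. It therefore has exactly one critical
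point, which is its maximizer. Its partial derivatives are $-G(\xi)_{jj}+\kappa_j/\xi_j$, so its critical points are
exactly the solutions of $\kappa(\xi)=\kappa$. The identification claim now follows from (a). \qed

\paragraph{\Cref{prop:all} (number of targets).}
Fix $r\notin T$. Adding environments can only shrink the fibre, so we may assume $T=[d]\setminus r$. For
$\varepsilon>0$, apply \Cref{lem:gauge} with $E=\varepsilon e_re_r^\top$. This gives a compatible connected potential
game. With $\kappa'_r=\kappa_r=0$, it satisfies
\[
 P'+K'=(P+K+\varepsilon e_re_r^\top)\Gamma .
\]
Add to this new model an environment that pins $r$. By \Cref{thm:tax}, some connected potential game
$B_\varepsilon$ with the original vector $\kappa$ reproduces all its $d+1$ laws. In particular it reproduces the
original data. By \eqref{eq:moment}, its pair statistics with the added environment are
\[
 g_{rk}=\frac{P_{rk}P_{kr}}{(P_{rr}+\varepsilon)(P_{kk}+\kappa_k)}.
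\]
Since $P$ is connected and symmetrizable, the numerator is nonzero for some $k\ne r$. Different values of
$\varepsilon$ thus give different moments. Equivalent games with the same $\kappa$ have equal moments, so the
$B_\varepsilon$ are pairwise inequivalent. Every step changes the state by a linear map. \qed

\paragraph{\Cref{thm:sparse} (sparsity).}
Let $G=G(\xi)$ correspond to the truth. Consider the following property.
\begin{quote}
$(*)$ If $Q=\supp z$ has at least two elements, then $\Omega=Q\cup\supp(Gz)$ satisfies $|\Omega|>\deg(i)+1$ for every
$i\in Q$.
\end{quote}
It is unchanged when $G$ is multiplied on either side by an invertible diagonal matrix, so it can also be checked on
$DC$.

\emph{Step 1: $(*)$ implies the conclusion.} By \Cref{thm:tax}, an alternative corresponds to some $G'=G(\xi')$. Write
$\deg'$ for its degrees, and put
\[
 Z=G^{-1}G'=I+\diag(\xi'-\xi)\,G'.
\]
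Column $l$ of $Z$ is a vector $z$ with $Gz=G'e_l$. Since $G'_{ll}>0$, the display shows that
$\supp z\subseteq\supp(G'e_l)$. The set $\Omega$ for this column therefore has $\deg'(l)+1$ elements.

As $Z$ is invertible, there is a permutation $\pi$ with $Z_{\pi(l),l}\ne0$ for all $l$. If column $l$ has one nonzero
entry, then $\deg'(l)=\deg(\pi(l))$. Otherwise $(*)$ gives $\deg'(l)>\deg(\pi(l))$. Suppose $G'$ has no more edges
than $G$. Summing over $l$ shows that every column of $Z$, and hence every row, has exactly one nonzero entry. It also
shows that $\deg'(l)\ge2$ for all $l$. If $\xi'_j\ne\xi_j$, then row $j$ of $Z$ has $\deg'(j)\ge2$ nonzero
off-diagonal entries, which is impossible. So $\xi'=\xi$.

\emph{Step 2: \textup{(a)} implies $(*)$.} A node outside $\Omega$ that has a neighbor in $Q$ must have at least two,
since its coordinate of $Gz$ vanishes. Fix $i\in Q$. For each neighbor $k$ of $i$, let the \emph{branch} of $k$ consist
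of $k$ and its neighbors other than $i$. Each branch meets $\Omega$, because either $k\in\Omega$ or $k$ has a second
neighbor in $Q$. By the girth condition, distinct paths of length at most three from $i$ have distinct endpoints. In
particular the branches are disjoint, and $|\Omega|\ge\deg(i)+1$.

Suppose equality holds. Then $\Omega$ consists of $i$ and one node from each branch. Choose $i'\in Q\setminus\{i\}$,
which is at distance one or two from $i$. Since $\deg(i')\ge2$, the path from $i$ to $i'$ extends to a further node
$w$. This node is either in the same branch as $i'$ or at distance three from $i$, so $w\notin\Omega$. Hence $w$ has
another neighbor $i''\in Q$, which is within distance two of $i$. The routes through $i'$ and $i''$ are two distinct
paths of length at most three from $i$ to $w$. This contradiction proves $(*)$.

\emph{Step 3: \textup{(b)} implies $(*)$.} Let $H=DC$ have $m$ edge weights. Fix a nonempty $Q$ and a set
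$N\subseteq\partial Q$ with $|N|=|Q|$. Suppose some $z$ with support exactly $Q$ has $(Hz)_w=0$ for all $w\in N$, and
scale one fixed coordinate of $z$ to one. For each $w\in N$ choose an edge from $w$ to $Q$. The equation at $w$
expresses the weight of that edge as a smooth function of $z$ and the other weights from $w$ to $Q$. Different $w$
involve disjoint sets of edges. The weight vector therefore lies in the smooth image of a manifold of dimension
\[
 (m-|N|)+(|Q|-1)=m-1,
\]
which is a null set. Discard these finitely many null sets. Then, for every $z\ne0$ with support $Q$, the vector $Hz$
vanishes at no more than $|Q|-1$ nodes of $\partial Q$. Thus $|\Omega|\ge\max\{|Q|,|\partial Q|+1\}$, and the expansion
condition gives $(*)$.

\emph{Step 4: random networks.} Fix $0<\varepsilon<\min\{p-p^2,\,1-2p\}$. By Chernoff and union bounds, the following
hold with probability tending to one. The graph is connected, and all degrees are $pd+o(d)$. Every pair of nodes has
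$(2p-p^2)d+o(d)$ nodes adjacent to at least one of them. Any two disjoint sets of at least $\varepsilon d$ nodes are
joined by an edge. If $2\le|Q|\le\varepsilon d$, then
\[
 |\partial Q|\ge(2p-p^2-\varepsilon)d-o(d).
\]
If $\varepsilon d<|Q|\le pd+o(d)$, then fewer than $\varepsilon d$ nodes lie outside $Q\cup\partial Q$, so
\[
 |\partial Q|\ge(1-p-\varepsilon)d-o(d).
\]
Both bounds exceed the maximum degree for large $d$. \qed

\paragraph{\Cref{thm:nonlinear} (nonlinear games).}
Write $H(v)=\nabla^2\Phi(v)$. By \eqref{eq:density}, every $f_J$ is positive a.e.

\emph{(a)} The matrix $M=H^{-1}+K$ is positive definite. Hadamard's inequality gives
$\prod_{j\in J}M_{jj}\ge\det M_J$, so $\mu_J\ge1$ by \Cref{lem:product}. For $J=\{j,k\}$, equality holds exactly when
$(H^{-1})_{jk}$ vanishes a.e., and hence everywhere by continuity. For any partition of $[d]$, the matrix $H(v)^{-1}$
is block diagonal for all $v$ if and only if $H(v)$ is. The two graphs therefore have the same components.

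\emph{(b)} With $K=0$, Jacobi's identity turns \eqref{eq:density} into
\[
 f_J=\det H_{J^c}\prod_{j\in J}q_j(v_j)\prod_{k\notin J}p_k(\partial_k\Phi).
\]
As in \Cref{lem:product}, the likelihood ratios pass through the sensor unchanged. The integral in the statement is
therefore
\[
 \int\frac{f_{[d]\setminus j}\,f_{[d]\setminus k}}{f_{[d]}}\,dv
 =\int\frac{H_{jj}H_{kk}}{H_{jj}H_{kk}-H_{jk}^2}\,f_{[d]\setminus\{j,k\}}\,dv .
\]
This is at least one. Equality holds exactly when the continuous function $H_{jk}$ vanishes identically. \qed

\end{document}
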